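# WHAT THE INACTIVE EIGENVALUES OF THE DATA MISFIT CERTIFY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active subspace-accelerated Markov chain Monte Carlo (MCMC) averages the outer product of the misfit gradient over the prior. It reads a small eigenvalue tail as a sign that the data do not inform the inactive variables. However, the known error bounds multiply this tail by constants that can be exponentially large. We ask what a small tail certifies by itself. For a Gaussian prior and Gaussian noise, it certifies that the forward model is nearly *affine* in all but a few variables, and these variables do not depend on the data. If the eigenvalues after the $n$th have expected sum $\tau$, then one fixed subspace of dimension $4n$ yields a conditionally Gaussian posterior approximation with expected Kullback–Leibler error at most $\tau$. The constant is one for every forward model, noise level, number of parameters, and number of observations. We also certify the approximation from the eigenvalues of a single data set, and we construct a suitable subspace by pooling the active subspaces of past data sets. Two examples show that (i) the affine term cannot be dropped, since an arbitrarily small tail can hide data that inform every direction, and (ii) approximating the forward model in this way requires a constant factor more than $n$ dimensions.

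## 1. Introduction

MCMC for a Bayesian inverse problem is cheaper when the chain has few variables to explore. Subspace methods select these variables from the spectrum of a matrix of averaged derivatives, and they leave the remaining variables at their prior. The likelihood-informed subspace of Cui, et al. [4] averages a Gauss–Newton Hessian over the posterior. Constantine, Kent, and Bui-Thanh [3] average the outer product of the misfit gradient over the prior, so their *active subspace* is available before any chain is run.

The price is a weak guarantee. In [3], the squared Hellinger error is bounded by the sum of the discarded eigenvalues times a constant that is exponential in the average misfit. Teixeira Parente [14] retains this constant. Cui and Tong [5] treat the marginalized likelihood and replace the constant by a multiple of the largest ratio of posterior to prior density. Bounds with universal constants are known for other matrices. Zahm, et al. [16] use a posterior average, and Cui and Zahm [6] use the prior average of the Fisher information; see also [2, 12]. Both matrices can have a large tail when the matrix of [3] has a small one.

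In this paper, we keep the matrix of [3] and ask what a small tail says about the inverse problem. The matrix depends on the data, and [3] notes that each new data set requires a new subspace. We turn this dependence to our advantage. The noise in the data probes every output of the forward model, so a tail that is small despite the noise constrains the whole model. We prove that it forces the model to be nearly affine in the variables orthogonal to one fixed subspace. Those variables can then be integrated out exactly. To our knowledge, this gives the first posterior error bound with a universal constant in terms of the eigenvalues of [3]. The approximation differs from the one in [3], and we show that it must: no approximation that leaves a direction at its prior obeys such a bound.

Conditionally Gaussian structure is a familiar resource. Zhang, et al. [17] reduce models that are partially linear by construction. Wang, et al. [15] learn an approximately quadratic block of the misfit and use it to shape proposals. Here the structure is a consequence of the eigenvalue decay. Our main lemma is a quantitative relative of Flanders' argument [8], by which every matrix in a linear space maps the kernel of a member of maximal rank into that member's range. We also borrow the log-determinant potential and geodesic convexity from operator scaling [1], and we relax subspaces to noisy linear observations, as in Eldan's measure decompositions [7].

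Section 2 fixes notation and defines the affine approximation. Section 3 states the main results, and section 4 gives the sampler. Section 5 contains the two examples, and section 6 discusses limitations. The main theorems are proved in the appendices.

## 2. Active subspaces

Let the prior $\rho$ be the standard Gaussian density on $\mathbb R^m$, and consider the model
$$
d=G(x)+\sigma\xi,\qquad x\sim\rho,\qquad \xi\sim N(0,I_k), \tag{2.1}
$$
with $x$ and $\xi$ independent. Other nondegenerate Gaussian priors and noises reduce to this case by whitening. Assume that $G:\mathbb R^m\to\mathbb R^k$ is continuously differentiable, and that $G$ and its Jacobian $\nabla G$ have finite fourth moments under $\rho$. All vector and matrix norms are Euclidean (Frobenius).

The misfit and the matrix of [3] are
$$
f_d(x)=\frac{\|d-G(x)\|^2}{2\sigma^2},\qquad C(d)=\int\nabla f_d\,\nabla f_d^T\,\rho\,dx .
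$$
Let $\lambda_1(d)\ge\dots\ge\lambda_m(d)$ be the eigenvalues of $C(d)$. The first $n$ eigenvectors span the $n$-dimensional active subspace. Define the tail and two averages of it,
$$
t_n(d)=\lambda_{n+1}(d)+\dots+\lambda_m(d),\qquad
\tau_n(c)=\mathbb E\,t_n(c+\sigma\xi),\qquad
\bar\tau_n=\int\tau_n(G(x))\,\rho\,dx .
$$
In words, $\tau_n(c)$ averages the tail over noisy copies of one vector $c\in\mathbb R^k$, and $\bar\tau_n$ averages it over data generated by (2.1). We also write $\Gamma=\sigma^{-2}\int\nabla G^T\nabla G\,\rho\,dx$ for the averaged Fisher information.

### 2.1. Affine approximation in the inactive variables

Given a subspace $U\subset\mathbb R^m$, let the columns of $W_1$ and $W_2$ be orthonormal bases of $U$ and $U^\perp$. Write $x=W_1y+W_2z$ and $G(x)=G(y,z)$. Define
$$
a(y)=\mathbb E[G\mid y],\qquad B(y)=\mathbb E[\nabla_zG\mid y],\qquad G_U(x)=a(y)+B(y)z,
$$
where the conditional expectations are under the prior. We measure the failure of $G$ to be affine in $z$ by
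$$
D(U)=\sigma^{-2}\int\|\nabla_zG-B(y)\|^2\,\rho\,dx .
$$
For computation, draw independent standard Gaussian vectors $z_1,\dots,z_M$ once, and set
$$
\hat a(y)=\frac1{2M}\sum_{i=1}^M\big(G(y,z_i)+G(y,-z_i)\big),\qquad
\hat B(y)=\frac1M\sum_{i=1}^M\nabla_zG(y,z_i),\qquad
\hat G_U=\hat a+\hat Bz .
$$

**Lemma 2.1.** *For every subspace $U$,*
$$
\sigma^{-2}\int\|G-G_U\|^2\rho\,dx\le\tfrac12D(U),\qquad
\sigma^{-2}\,\mathbb E\int\|G-\hat G_U\|^2\rho\,dx\le\tfrac12\Big(1+\frac3M\Big)D(U).
$$

*Proof.* Expand $G/\sigma$ in Hermite polynomials of $z$, and let $w_j$ be the squared $L^2(\rho)$ norm of the part of degree $j$. By Gaussian integration by parts, $G_U/\sigma$ is the part of degree at most one. Thus
$$
\sigma^{-2}\int\|G-G_U\|^2\rho\,dx=\sum_{j\ge2}w_j,\qquad D(U)=\sum_{j\ge2}j\,w_j, \tag{2.2}
$$
which gives the first bound.

The functions $G-G_U$, $a-\hat a$, and $(B-\hat B)z$ are mutually orthogonal in $L^2(\rho)$. The average over $\pm z_i$ removes all odd degrees, so the second function has expected squared norm at most $\sigma^2D(U)/(2M)$. The third has expected squared norm $\sigma^2D(U)/M$. Adding the three terms gives the second bound. ∎

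## 3. Approximating the Bayesian posterior

Let $p_d\propto\exp(-f_d)\,\rho$ be the posterior. Let $\pi_{d,U}$ and $\hat\pi_{d,U}$ be the posteriors obtained when $G_U$ and $\hat G_U$, respectively, replace $G$. Throughout, $\mathbb E_d$ denotes the average over data generated by (2.1).

Suppose that $U$ does not depend on $d$. The Kullback–Leibler divergence between the joint laws of $(x,d)$ under $G$ and under $G_U$ is $(2\sigma^2)^{-1}\int\|G-G_U\|^2\rho\,dx$. By the chain rule, it is also the divergence between the laws of $d$ plus the expected divergence between the posteriors. This standard argument and Lemma 2.1 give
$$
\mathbb E_d\,\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le\frac1{2\sigma^2}\int\|G-G_U\|^2\rho\,dx\le\tfrac14D(U), \tag{3.1}
$$
and the same argument applies to $\hat G_U$. The task is therefore to bound $D(U)$ for a *fixed* subspace, although the tail $t_n(d)$ refers to a subspace that moves with $d$.

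### 3.1. One subspace for all data

**Theorem 3.1.** *Let $4n\le m$ and $c\in\mathbb R^k$. There is a subspace $U$ of dimension $4n$, depending only on $G$, $\sigma$, $n$, and $c$, such that*
$$
D(U)\le4\,\tau_n(c). \tag{3.2}
$$
*Consequently,*
$$
\mathbb E_d\,\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le\tau_n(c),\qquad
\mathbb E\,\mathbb E_d\,\mathrm{KL}(p_d\,\|\,\hat\pi_{d,U})\le\Big(1+\frac3M\Big)\tau_n(c). \tag{3.3}
$$
*In particular, some fixed subspace of dimension $4n$ satisfies*
$$
\mathbb E_d\,\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le\mathbb E_d\big[\lambda_{n+1}(d)+\dots+\lambda_m(d)\big]. \tag{3.4}
$$

Appendix B contains the proof. The vector $c$ is arbitrary, so the spectrum near one data vector controls the average error over all data that the model produces.

To compare with earlier bounds, let $H^2(p,q)=1-\int\sqrt{pq}\,dx$ be the squared Hellinger distance, and recall that $H^2\le\mathrm{KL}/2$. For the approximation of [3], the bound proved there is
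$$
H^2\le L^2\,t_n(d),\qquad
L^2=\frac18\Big(\int e^{-f_d}\rho\,dx\Big)^{-1/2}\exp\Big(\frac12\int f_d\,\rho\,dx\Big).
$$
The mean of $\int f_d\,\rho\,dx$ over the data is $k/2+\sigma^{-2}\operatorname{tr}\operatorname{Cov}(G)$. The corresponding constant in [5, Remark 2.5] is $\frac14\sup_x p_d/\rho$. On average over the data, (3.4) has $1/2$ in place of these constants.

The data-free bound of [6] on the expected divergence is $\frac12\operatorname{tr}(W_2^T\Gamma W_2)$. Since $D(U)\le\operatorname{tr}(W_2^T\Gamma W_2)$, the right side of (3.1) is at most half of it on every subspace. In section 5.1, the data-free bound is arbitrarily large while the right side of (3.4) is arbitrarily small.

### 3.2. A certificate from one data set

In practice one sees the eigenvalues for a single data set. They cannot be reliable for every $d$: if $G$ takes values in a sphere centered at $d$, then $C(d)=0$. The next theorem shows that the noise makes such accidents unlikely, whatever the true parameter.

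**Theorem 3.2.** *Let $8n\le m$ and $0<\delta<1$, and let $U$ minimize $D$ among subspaces of dimension $8n$. For every $x_{\rm true}$, the data $d=G(x_{\rm true})+\sigma\xi$ satisfy*
$$
D(U)\le36\,\delta^{-2}\,t_n(d) \tag{3.5}
$$
*with probability at least $1-\delta$. If $x_{\rm true}\sim\rho$, then with probability at least $1-2\delta$,*
$$
\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le9\,\delta^{-3}\big(\lambda_{n+1}(d)+\dots+\lambda_m(d)\big). \tag{3.6}
$$

Appendix C contains the proof. Both sides of (3.6) refer to the same observed data, as in the bound of [3].

### 3.3. Identifying the subspace

The subspace in Theorem 3.1 comes from a geodesically convex optimization problem. A simpler construction repeats the preprocessing of [3] on several data sets and takes the span of the results. The subspaces may be inexact, for example Monte Carlo estimates.

**Theorem 3.3.** *Let $(d_1,V_1),\dots,(d_s,V_s)$ be independent, identically distributed pairs of a data vector and a subspace, independent of $d$. Let $\Pi_1$ be the orthogonal projector onto $V_1$, and set*
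$$
\tau=\mathbb E\operatorname{tr}\big((I-\Pi_1)\,C(d_1)\big),\qquad U=V_1+\dots+V_s .
$$
*If $d_1$ is generated by (2.1), then*
$$
\mathbb E\,\mathbb E_d\,\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le16\,\tau+\tfrac12\big(\tfrac{79}{80}\big)^s\operatorname{tr}\Gamma . \tag{3.7}
$$
*If $d_1=c+\sigma\xi_1$ for a fixed $c$, then*
$$
\mathbb E\,\mathbb E_d\,\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le2\,\tau+\tfrac12\big(\tfrac78\big)^s\,\mathbb E\operatorname{tr}C(d_1). \tag{3.8}
$$

Appendix D contains the proof. For exact $n$-dimensional active subspaces, $\dim U\le sn$, and $\tau$ equals $\bar\tau_n$ in (3.7) and $\tau_n(c)$ in (3.8). Thus one may stop recomputing the subspace after logarithmically many data sets, even when these come from unrelated parameters.

## 4. MCMC with affine inactive variables

Given $y$, the model $\hat G_U$ is linear and Gaussian in $z$. Set $\Sigma(y)=\sigma^2I+\hat B(y)\hat B(y)^T$. The marginal of $\hat\pi_{d,U}$ in $y$ is proportional to
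$$
\ell(y)=\det\Sigma(y)^{-1/2}\exp\Big(-\tfrac12(d-\hat a(y))^T\Sigma(y)^{-1}(d-\hat a(y))-\tfrac12\|y\|^2\Big).
$$
The inflated covariance resembles the approximation error model of Kaipio and Somersalo [11].

**Algorithm 1.** Fix $U$ and $z_1,\dots,z_M$. Choose $y_1$, and repeat for $j=1,2,\dots$

1. Propose $y'$ from a symmetric kernel at $y_j$.
2. With probability $\min\{1,\ell(y')/\ell(y_j)\}$, set $y_{j+1}=y'$. Otherwise set $y_{j+1}=y_j$.
3. With $\hat a$, $\hat B$, and $\Sigma$ evaluated at $y_{j+1}$, draw
$$
z\sim N\big(\hat B^T\Sigma^{-1}(d-\hat a),\ I-\hat B^T\Sigma^{-1}\hat B\big),
$$
and record $x_{j+1}=W_1y_{j+1}+W_2z$.

Steps 1 and 2 form a Metropolis chain for $\ell$, and step 3 samples the exact conditional of $\hat\pi_{d,U}$. In stationarity the recorded points therefore have density $\hat\pi_{d,U}$. As in [3], the chain runs only on $y$, and the inactive variables are drawn independently given the chain. Each step needs $2M$ forward solves, $M$ Jacobians, and a factorization of $\Sigma$. Taking $M=1$ costs a factor of four in (3.3).

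## 5. Examples

### 5.1. A model whose small tail hides informative data

When the tail is exactly zero, the affine term is not needed.

**Proposition 5.1.** *If $t_n(d)=0$ on a set of positive Lebesgue measure, then $G$ is a function of $n$ fixed linear combinations of $x$.*

*Proof.* The minors of $C(d)$ are polynomials in $d$, so $\operatorname{rank}C(d)\le n$ for all $d$. Choose $d_*$ of maximal rank and $w\in\ker C(d_*)$. The rank is constant near $d_*$, so $w$ extends to a smooth field $w(d)\in\ker C(d)$. Then $w(d)^T\nabla f_d(x)=0$ for all $x$. Differentiating in the $i$th component of $d$ at $d_*$ gives
$$
\sigma^{-2}\,w^T\nabla G_i(x)=\big(\partial_iw(d_*)\big)^T\nabla f_{d_*}(x).
$$
The function $f_{d_*}$ is invariant under translation along $w$, and hence so is the right side. Therefore $G$ is affine on each line parallel to $w$. Its distance from $d_*$ is constant on that line, so $G$ itself is constant there. ∎

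One might expect a small tail to make $B$ small. It does not.

**Theorem 5.2.** *Let $m\ge3$, $\sigma=1$, and $\eta>0$. There are $k$ and a smooth $G:\mathbb R^m\to\mathbb R^k$ such that*
$$
\bar\tau_2\le\eta,\qquad\Gamma\succeq\eta^{-1}I,\qquad\mathbb E_d\,\inf_\nu H^2(p_d,\nu)\ge1-\eta .
$$
*The infimum is over all probability densities $\nu(x)=\phi(W^Tx)\,\rho(x)$ in which $W$ has at most $m-1$ columns.*

*Proof.* Define the unit vector $u(s)=N^{-1/2}(\cos s,\sin s,\dots,\cos Ns,\sin Ns)$. For $b,R>0$, set
$$
G(x)=\Big(b\,x,\ \big(R-\tfrac{b^2}{2R}\|x\|^2\big)\,u(x_1)\Big)\in\mathbb R^m\times\mathbb R^{2N},
$$
and split $d=(d',d'')$ and $\xi=(\xi',\xi'')$ accordingly. The first block gives $\Gamma\succeq b^2I$.

Let $A_d$ be the ball of radius $b^{-1/2}$ about $d'/b$. Then
$$
\mathbb E_d\,p_d(A_d^c)=\mathbb P(\|\xi'\|^2>b)\le m/b .
$$
Under any admissible $\nu$, the coordinate along some unit vector is standard Gaussian, so $\nu(A_d)\le b^{-1/2}$. The Cauchy–Schwarz inequality on $A_d$ and on its complement gives $1-H^2(p_d,\nu)\le\nu(A_d)^{1/2}+p_d(A_d^c)^{1/2}$. Hence
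$$
\mathbb E_d\inf_\nu H^2(p_d,\nu)\ge1-b^{-1/4}-(m/b)^{1/2}.
$$
Fix $b$ so large that the last two claims of the theorem hold for all $N$ and $R$.

To bound the tail, note that $\|G(x)\|^2=R^2+b^4\|x\|^4/(4R^2)$. Modulo the span of $d'$ and the first coordinate vector, $\nabla f_d(x)$ therefore equals
$$
\Big(\frac{b^4\|x\|^2}{2R^2}+\frac{b^2}{R}\,u(x_1)^Td''\Big)\,x .
$$
The mean square of this vector under $\rho$ bounds $t_2(d)$. Substitute $d=G(\tilde x)+\xi$, with $\tilde x\sim\rho$ independent of $x$. Dominated convergence gives
$$
\limsup_{R\to\infty}\bar\tau_2\le b^4\,\mathbb E\big[(u(x_1)^Tu(\tilde x_1))^2\,\|x\|^2\big].
$$
The inner product $u(x_1)^Tu(\tilde x_1)=N^{-1}\sum_{j\le N}\cos j(x_1-\tilde x_1)$ is bounded by one and tends to zero almost surely as $N\to\infty$. Choose $N$ large and then $R$ large. ∎

The infimum covers the approximations of [3, 4, 5, 6, 16], with any proper subspace and any dependence on the data. All of them fail on this model. For $m\ge8$, Theorem 3.1 gives an eight-dimensional subspace with expected divergence at most $\eta$.

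### 5.2. A quadratic model that needs extra dimensions

The dimension $4n$ in (3.2) cannot be lowered to $(1+o(1))\,n$, even with a larger constant on the right side.

**Proposition 5.3.** *For $1\le p\le n$, there is a model in which every subspace $U$ of dimension $n+p$ has $D(U)\ge\frac{n}{76p}\,\tau_n(0)>0$.*

*Proof.* Let $m=k=n+2p$, $\sigma=1$, and $G_j(x)=\epsilon(x_j^2-1)/2$. If $P$ is the projector onto $U^\perp$, then
$$
D(U)=\epsilon^2\sum_jP_{jj}^2\ge\epsilon^2p^2/m .
$$
The matrix $C(d)$ is diagonal, with positive entries $\epsilon^2\int x_j^2(G_j-d_j)^2\rho\,dx$. As $\epsilon\to0$, the ratio $\tau_n(0)/\epsilon^2$ thus tends to the expected sum of the $2p$ smallest of $\xi_1^2,\dots,\xi_m^2$.

By log-concavity, $\mathbb P(|\xi_j|>t)\le\exp(-t\sqrt{2/\pi})$. Compare with exponential variables, whose order statistics have independent exponential spacings. For $i\le2p$, the $i$th smallest $|\xi_j|$ is then stochastically dominated by $\sqrt{\pi/2}\,(n+1)^{-1}$ times a sum of $i$ independent unit exponentials. So the limit is at most
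$$
\frac{\pi}{2(n+1)^2}\sum_{i=1}^{2p}i(i+1)\le\frac{8\pi p^3}{n^2}.
$$
Since $m\le3n$ and $24\pi<76$, the claim holds for small $\epsilon$. ∎

## 6. Summary and conclusions

A small eigenvalue tail for the prior-averaged misfit gradient does not imply that the data leave any direction uninformed. It does imply that the forward model is nearly affine outside a fixed subspace of four times the dimension. Integrating out the affine variables gives a low-dimensional chain whose target has expected Kullback–Leibler error bounded by the expected tail.

The results have limitations. The proofs use the Gaussian form of both the prior and the noise. The guarantees hold on average or with high probability over data from the model, and they do not cover misspecified data. Algorithm 1 needs Jacobians, which the chain in [3] does not. The tail scales like $\sigma^{-4}$ while $\Gamma$ scales like $\sigma^{-2}$, so for a few very accurate observations it can be better to use (3.1) directly. We have not studied mixing times or tested the sampler numerically.

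The best dimension factor in Theorem 3.1 remains open. We also do not know whether the active subspace of a single data set suffices, at a cost polynomial in $n$.

## Appendix A. A lemma on random symmetric matrices

Call a square-summable sequence $S=(S_\alpha)$ of real $m\times m$ matrices a *stack*. Stacks form a Hilbert space with $\langle S,S'\rangle=\sum_\alpha\operatorname{tr}(S_\alpha^TS'_\alpha)$. Transposition and multiplication by a matrix act term by term.

The lemma says that a subspace capturing nearly all of a random symmetric stack also captures a fixed fraction of an independent copy. This is false without symmetry, as a matrix with a single Gaussian row shows. The use of transposition was suggested by the monogamy of entanglement in quantum information.

**Lemma A.1.** *Let $S=\sum_i\zeta_iS_i$ be a finite sum, where the $S_i$ are fixed symmetric stacks and the $\zeta_i$ are independent, each standard Gaussian or uniform on $\{\pm1\}$. Let $R$ be a random orthogonal projector, which may depend on the $\zeta_i$. Set*
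$$
P=I-R,\qquad K=\sum_{i,\alpha}S_{i\alpha}^2,\qquad\beta=\mathbb E\operatorname{tr}(RK).
$$
*Then*
$$
\operatorname{tr}K\le4\,\mathbb E\|SP\|^2+4\beta, \tag{A.1}
$$
*and, for every fixed symmetric stack $S_*$,*
$$
\operatorname{tr}K\le32\,\mathbb E\|(S_*+S)P\|^2+40\beta. \tag{A.2}
$$

*Proof.* Let $\bar R=\mathbb ER$ and $\gamma=\|\bar RK^{1/2}\|^2$. Define
$$
Y_j=\mathbb E[\zeta_jSP],\qquad F_{ij}=\mathbb E[(\zeta_i\zeta_j-\delta_{ij})R],\qquad T_j=\sum_iS_iF_{ij},\qquad g^2=\sum_j\|Y_j\|^2 .
$$
Since $S_j=\mathbb E[\zeta_jS(P+R)]$, we have $S_j=Y_j+S_j\bar R+T_j$. We estimate the inner product of $T_j$ with its transpose in two ways. First,
$$
\begin{aligned}
\sum_j\langle T_j^T,T_j\rangle
&=\sum_{i,j,l,\alpha}\operatorname{tr}\big((F_{ij}S_{l\alpha})(F_{lj}S_{i\alpha})\big)\\
&\le\sum_{i,j,l,\alpha}\|F_{ij}S_{l\alpha}\|^2\\
&=\sum_{i,j}\|F_{ij}K^{1/2}\|^2\\
&\le2(\beta-\gamma).
\end{aligned}
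$$
The first line uses the cyclic property of the trace. The second is the Cauchy–Schwarz inequality followed by an exchange of $i$ and $l$. The third uses the symmetry of $S_{l\alpha}$. The fourth is Bessel's inequality for $RK^{1/2}$, whose mean square is $\beta$. The orthonormal system consists of $1$, the products $\zeta_i\zeta_j$ with $i<j$, and $(\zeta_i^2-1)/\sqrt2$ for each Gaussian $\zeta_i$. For a sign variable, $F_{ii}=0$.

Second, put $X_j=Y_j+S_j\bar R$, so that $T_j=S_j-X_j$ and $\sum_j\|X_j\|^2\le2g^2+2\gamma$. Because $S_j^T=S_j$,
$$
\begin{aligned}
\sum_j\langle T_j^T,T_j\rangle
&=\operatorname{tr}K-2\sum_j\langle S_j,X_j\rangle+\sum_j\langle X_j^T,X_j\rangle\\
&\ge\operatorname{tr}K-2\sum_j\langle S_j,Y_j\rangle-2\beta-2g^2-2\gamma .
\end{aligned}
$$
The two estimates combine to give
$$
\operatorname{tr}K\le2\sum_j\langle S_j,Y_j\rangle+2g^2+4\beta. \tag{A.3}
$$
Here $\sum_j\langle S_j,Y_j\rangle=\mathbb E\|SP\|^2$. Bessel's inequality gives $g^2\le v$, where $v=\mathbb E\|SP-\mathbb E[SP]\|^2\le\mathbb E\|SP\|^2$. This proves (A.1).

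For (A.2), let $\tau=\mathbb E\|(S_*+S)P\|^2$, and let $(S',R',P')$ be an independent copy of $(S,R,P)$. Then
$$
SP-P'S'=P'(S_*+S)P-P'(S_*+S')P+R'SP-P'S'R .
$$
By symmetry of the stacks, each of the first two terms on the right has mean square at most $\tau$. By independence, each of the last two has mean square at most $\beta$. The two terms on the left are independent, and each has variance $v$. Thus $2v\le(2\sqrt\tau+2\sqrt\beta)^2$, and $g^2\le4\tau+4\beta$.

Now insert $2\sum_j\langle S_j,Y_j\rangle\le\frac12\operatorname{tr}K+2g^2$ into (A.3). This gives $\operatorname{tr}K\le8g^2+8\beta\le32\tau+40\beta$. ∎

## Appendix B. Proof of Theorem 3.1

### B.1. A potential on relaxed subspaces

We use the Wiener–Hermite expansion in tensor form [10]. A function $h\in L^2(\rho)$ corresponds linearly and isometrically to a sequence of symmetric tensors $h_q\in(\mathbb R^m)^{\otimes q}$, $q\ge0$. In any orthonormal basis, the entries of $h_q$ with a given multiset of indices represent the Hermite monomial with those multiplicities as degrees. If $\nabla h\in L^2(\rho)$, then for symmetric $A$,
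$$
\int\nabla h^TA\nabla h\,\rho\,dx=\sum_{q\ge1}q\,\langle h_q,(A\otimes I^{\otimes(q-1)})h_q\rangle. \tag{B.1}
$$

Set $h^0=f_c$ and $h^i=-G_i/\sigma$ for $1\le i\le k$. Up to a constant in $x$,
$$
f_{c+\sigma\xi}=h^0+\sum_{i=1}^k\xi_ih^i. \tag{B.2}
$$
Let $\mathcal H$ be either $\mathcal H_c=(h^0,\dots,h^k)$ or $\mathcal H_G=(h^1,\dots,h^k)$. For an operator $O$ on $(\mathbb R^m)^{\otimes q}$, write $[O]_q=\sum_{h\in\mathcal H}\langle h_q,Oh_q\rangle$. This functional is nonnegative on positive semidefinite operators, and it is unchanged when the tensor factors are permuted.

For $0\preceq Q\preceq I$, put $\bar Q=I-Q$. Define a number $\Psi(Q)$ and a symmetric matrix $K(Q)$ by
$$
\Psi(Q)=\sum_{q\ge2}\big[q\,Q\otimes I^{\otimes(q-1)}-I^{\otimes q}+\bar Q^{\otimes q}\big]_q,\qquad
\operatorname{tr}(AK(Q))=\sum_{q\ge2}q\,\big[A\otimes(I^{\otimes(q-1)}-\bar Q^{\otimes(q-1)})\big]_q .
$$
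By (B.1), both series converge uniformly in $Q$. Hence $\Psi$ and $K$ are continuous, and termwise differentiation shows that $K$ is the gradient of $\Psi$. Tensor powers preserve the order of positive semidefinite matrices, so $K(Q)$ is positive semidefinite and nondecreasing in $Q$. Since $\Psi(0)=0$, it follows that $\Psi\ge0$.

For orthogonal projectors $R\preceq P$, choose a basis that diagonalizes both. Consider a normalized Hermite monomial with degree $j$ in the range of $P$ and degree $i$ in the range of $R$. Its squared coefficient has weight
$$
(j-1)_+\ \text{ in }\Psi(P),\qquad i\,\mathbf 1_{\{j\ge2\}}\ \text{ in }\operatorname{tr}(RK(P)). \tag{B.3}
$$
If $P$ projects onto $U^\perp$, comparison with (2.2) gives
$$
D(U)\le\operatorname{tr}(PK(P)), \tag{B.4}
$$
with equality for $\mathcal H_G$. In particular, $D$ is continuous on subspaces of a fixed dimension, and it does not increase when $U$ is enlarged.

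Finally, define
$$
J_q=\sum_{j=0}^{q-2}\bar Q^{\otimes j}\otimes I^{\otimes(q-2-j)}\ \succeq\ (q-1)\,\bar Q^{\otimes(q-2)}.
$$
Telescoping $I^{\otimes(q-1)}-\bar Q^{\otimes(q-1)}$ and permuting the factors gives
$$
\big[A\otimes(I^{\otimes(q-1)}-\bar Q^{\otimes(q-1)})\big]_q=[A\otimes Q\otimes J_q]_q. \tag{B.5}
$$

**Lemma B.1.** *Let $d=c+\sigma\xi$, let $V$ be a random subspace with projector $\Pi$, and let $\tau=\mathbb E\operatorname{tr}((I-\Pi)C(d))$. Fix $0\preceq Q\preceq I$. Let $R$ be the projector onto $Q^{1/2}V$, and let $\tilde K=Q^{1/2}K(Q)Q^{1/2}$. Then*
$$
\operatorname{tr}\tilde K\le\kappa_1\tau+\kappa_2\,\mathbb E\operatorname{tr}(R\tilde K),
$$
*where $(\kappa_1,\kappa_2)=(4,4)$ for $\mathcal H_c$ and $(\kappa_1,\kappa_2)=(32,40)$ for $\mathcal H_G$.*

*Proof.* For a function $h$, form the tensors $\sqrt q\,(Q^{1/2}\otimes Q^{1/2}\otimes J_q^{1/2})h_q$ with $q\ge2$. Fixing all indices but the first two gives a symmetric matrix. Let $S(h)$ be the stack of all these matrices. It is linear in $h$ and vanishes on constants. By (B.5) and (B.1),
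$$
\sum_{h\in\mathcal H}\sum_\alpha S_\alpha(h)^2=\tilde K,\qquad
\sum_\alpha S_\alpha(f_d)^2\preceq Q^{1/2}C(d)\,Q^{1/2}.
$$
The definition of $R$ gives $\Pi Q^{1/2}(I-R)=0$. Therefore
$$
\|S(f_d)(I-R)\|^2\le\|C(d)^{1/2}(I-\Pi)Q^{1/2}(I-R)\|^2\le\operatorname{tr}\big((I-\Pi)C(d)\big).
$$

For $\mathcal H_G$, use (B.2) and apply (A.2) with $S_*=S(h^0)$.

For $\mathcal H_c$, let $\zeta_0$ be an independent uniform sign, and put $\zeta_i=\zeta_0\xi_i$ for $i\ge1$. The variables $\zeta_0,\dots,\zeta_k$ are independent, and $\sum_{i\ge0}\zeta_iS(h^i)=\zeta_0S(f_d)$. Apply (A.1). ∎

**Lemma B.2.** *Let $0\prec Q_0,Q_1\preceq I$, and define*
$$
A=\log(Q_0^{-1/2}Q_1Q_0^{-1/2}),\qquad Q_t=Q_0^{1/2}e^{tA}Q_0^{1/2},\qquad0\le t\le1 .
$$
*Then $0\prec Q_t\preceq I$, the function $\log\det Q_t$ is affine in $t$, and $\Psi(Q_t)$ is convex in $t$.*

*Proof.* Convexity of the exponential gives $Q_t\preceq(1-t)Q_0+tQ_1\preceq I$, and the claim about the determinant is immediate. Let $\psi_q(t)$ be the $q$th term of $\Psi(Q_t)$. Write $Q=Q_t$, and use primes for derivatives in $t$. Then
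$$
\begin{aligned}
\psi_q''&=q\,[Q''\otimes Q\otimes J_q]_q+q(q-1)\,[Q'\otimes Q'\otimes\bar Q^{\otimes(q-2)}]_q\\
&\ge q(q-1)\,[(Q''\otimes Q+Q'\otimes Q')\otimes\bar Q^{\otimes(q-2)}]_q\\
&=\tfrac12q(q-1)\,[(Q\otimes Q)''\otimes\bar Q^{\otimes(q-2)}]_q .
\end{aligned}
$$
The first line uses (B.5). The second uses $Q''\succeq0$ and the lower bound on $J_q$. The third permutes the first two factors. The last expression is nonnegative, because $Q_t\otimes Q_t$ is a fixed congruence of $\exp(t(A\otimes I+I\otimes A))$. Thus each $\psi_q$ is convex, and so is their sum. ∎

### B.2. Choosing the subspace

Take $\mathcal H=\mathcal H_c$, and let $V$ be an $n$-dimensional active subspace of $C(c+\sigma\xi)$, chosen measurably. Then $\tau=\tau_n(c)$ in Lemma B.1. For $\mu>0$, consider the problem
$$
\text{minimize}\quad\Psi(Q)-\mu\log\det Q\quad\text{over }0\prec Q\preceq I. \tag{B.6}
$$
Any $Q$ that does at least as well as $I$ satisfies $-\mu\log\det Q\le\Psi(I)$. So minimizers exist, and they stay in a compact set while $\mu$ is bounded away from zero. By Lemma B.2, the minimizers for a given $\mu$ form a connected set.

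Let $Q$ be a minimizer, and put $Z=\mu Q^{-1}-K(Q)$. The feasible directions $-vv^T$ show that $Z\succeq0$. The feasible direction $I-Q$ shows that $\operatorname{tr}(Z(I-Q))\le0$. Hence $Z(I-Q)=0$, so $Q^{1/2}ZQ^{1/2}=Z$ and
$$
\tilde K=\mu I-Z\preceq\mu I,\qquad\operatorname{range}(I-Q)\subset\ker Z .
$$
Let $U$ be any subspace with $\operatorname{range}(I-Q)\subset U\subset\ker Z$, and let $P$ project onto $U^\perp$. Then $P\preceq Q$ and $PQ^{1/2}=P$. Consequently,
$$
D(U)\le\operatorname{tr}(PK(Q))=\operatorname{tr}\tilde K-\mu\dim U\le4\tau+\mu\,(4n-\dim U). \tag{B.7}
$$
The first step uses (B.4) and the monotonicity of $K$. The second holds because $\tilde K=\mu I$ on $U$. The third is Lemma B.1, with $\operatorname{tr}(R\tilde K)\le n\mu$.

It remains to arrange $\dim U=4n$. Call a minimizer *small* if $\operatorname{rank}(I-Q)\le4n$, and *large* if $\dim\ker Z\ge4n$. Both conditions are closed in $(\mu,Q)$, and every minimizer satisfies at least one. If $\mu>4\tau$, then (B.7) and $D\ge0$ show that every minimizer is small. Let $\mu_*$ be the infimum of those $\mu>0$ that admit a small minimizer.

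Suppose that $\mu_*=0$. Apply (B.7) to $U=\operatorname{range}(I-Q)$ for small minimizers, and enlarge $U$ to dimension $4n$. This gives $D\le4\tau+4n\mu$ for arbitrarily small $\mu$. By compactness, some subspace of dimension $4n$ has $D\le4\tau$.

Suppose that $\mu_*>0$. Limits of minimizers as $\mu\to\mu_*$ are minimizers at $\mu_*$. So there is a small minimizer at $\mu_*$. There is also a large one, because every minimizer with $\mu<\mu_*$ is large. Two nonempty closed sets that cover a connected set must meet, so some minimizer is both small and large. For that minimizer we may take $\dim U=4n$ in (B.7).

This proves (3.2). The bounds (3.3) follow from (3.1) and Lemma 2.1. For (3.4), choose $c=G(x)$ with $\tau_n(G(x))\le\bar\tau_n$. ∎

## Appendix C. Proof of Theorem 3.2

We use the dilation inequality of Nazarov, Sodin, and Volberg [13], in the form given by Fradelizi [9, inequality (4) and Theorem 1]. For a Borel set $F\subset\mathbb R^k$ and $r>1$, let $F_r$ consist of the points that lie in some line segment $J$ with $|J|<\frac{r+1}2|F\cap J|$, where $|\cdot|$ is length. Then every log-concave probability measure satisfies
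$$
\mathbb P(F_r^c)\le\mathbb P(F^c)^{(r+1)/2}. \tag{C.1}
$$

The operator $w\mapsto w^T\nabla f_d$ from $\mathbb R^m$ to $L^2(\rho)$ is affine in $d$. Its Hilbert–Schmidt distance from the operators of rank at most $n$ is $t_n(d)^{1/2}$. Combining two best approximations gives, for all real $\theta$,
$$
t_{2n}\big((1-\theta)d_1+\theta d_2\big)^{1/2}\le|1-\theta|\,t_n(d_1)^{1/2}+|\theta|\,t_n(d_2)^{1/2}. \tag{C.2}
$$

Let $c=G(x_{\rm true})$ and $d\sim N(c,\sigma^2I)$. Define the quantile $\omega=\inf\{s:\mathbb P(t_n(d)\le s)\ge\delta\}$ and the closed set $F=\{t_n\le\omega\}$. Then $\mathbb P(F)\ge\delta$ and $\mathbb P(t_n(d)<\omega)\le\delta$.

Take a point of $F_r$ and a closed segment $J$ as in the definition. Let $d_1$ and $d_2$ be the two outermost points of $F\cap J$, so that $|J|<\frac{r+1}2\|d_1-d_2\|$. The point then equals $(1-\theta)d_1+\theta d_2$ with $|1-\theta|+|\theta|\le r$. By (C.2), $t_{2n}\le r^2\omega$ on $F_r$. By (C.1),
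$$
\mathbb P\big(t_{2n}(d)>r^2\omega\big)\le e^{-\delta r/2},\qquad r>1 .
$$
If $\omega=0$, letting $r\to\infty$ gives $\tau_{2n}(c)=0$. Otherwise, integration gives
$$
\tau_{2n}(c)\le\omega\Big(1+\int_0^\infty2r\,e^{-\delta r/2}\,dr\Big)\le9\,\delta^{-2}\omega .
$$
Theorem 3.1, with $2n$ in place of $n$, now yields $D(U)\le36\,\delta^{-2}\omega$. Since $t_n(d)\ge\omega$ with probability at least $1-\delta$, this proves (3.5).

The subspace $U$ depends on neither $x_{\rm true}$ nor $\xi$. When $x_{\rm true}\sim\rho$, (3.1) and Markov's inequality give $\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le D(U)/(4\delta)$ with probability at least $1-\delta$. A union bound proves (3.6). ∎

## Appendix D. Proof of Theorem 3.3

Use $\mathcal H_G$ for (3.7) and $\mathcal H_c$ for (3.8). Let $P_l$ project onto $(V_1+\dots+V_l)^\perp$, with $P_0=I$. Then $P_{l+1}=P_l-R$, where $R$ projects onto $P_lV_{l+1}$. Put $\tilde K=P_lK(P_l)P_l$.

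For $j\ge2$ and $0\le i\le j$,
$$
(j-1)-(j-i-1)_+=\min\{i,j-1\}\ge i/2 .
$$
The weights (B.3) therefore give
$$
\Psi(P_l)-\Psi(P_{l+1})\ge\tfrac12\operatorname{tr}(R\tilde K),\qquad\operatorname{tr}\tilde K\ge\Psi(P_l).
$$
Condition on the first $l$ pairs, and apply Lemma B.1 with $Q=P_l$. For (3.7), first condition also on the parameter that generates $d_{l+1}$, and then average over it. This is legitimate because $\mathcal H_G$ does not involve $c$. In both cases,
$$
\mathbb E\,\Psi(P_{l+1})\le\Big(1-\frac1{2\kappa_2}\Big)\mathbb E\,\Psi(P_l)+\frac{\kappa_1\tau}{2\kappa_2}.
$$
Iterating gives
$$
\mathbb E\,\Psi(P_s)\le\kappa_1\tau+\Big(1-\frac1{2\kappa_2}\Big)^s\Psi(I).
$$
By (B.1), $\Psi(I)\le\sum_{h\in\mathcal H}\int\|\nabla h\|^2\rho\,dx$. This sum equals $\operatorname{tr}\Gamma$ for $\mathcal H_G$ and $\mathbb E\operatorname{tr}C(d_1)$ for $\mathcal H_c$. Finally, (2.2), (B.3), and the first inequality in (3.1) give $\mathbb E_d\,\mathrm{KL}(p_d\,\|\,\pi_{d,U})\le\frac12\Psi(P_s)$. Substituting the values of $\kappa_1$ and $\kappa_2$ proves both bounds. ∎
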